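# CYCWIN-VR: OPTIMAL ROUND COMPLEXITY FOR FEDERATED LEARNING WITH CYCLIC-WINDOW CLIENT AVAILABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In federated learning (FL) with cyclic-window availability, the server can reach only $B$ of $M$ clients, and this window advances by $N_w$ clients per round. The known guarantees, proved for the FedAvg protocol Cycwin-FL, degrade with the period $M/\gcd(M,N_w)$ and contain an error floor unless $\gcd(M,N_w)\mid B$. We show that neither effect is inherent. The cost of the schedule is governed by the absent fraction $\theta=1-B/M$ and the absence length $W=\lceil (M-B)/N_w\rceil$. Our method, *Cycwin-VR*, converges for every schedule with the same per-round budget as Cycwin-FL. For Polyak–Łojasiewicz (PL) objectives, it replaces the polynomial window-drift term by an exponentially decaying one. We also prove lower bounds for all randomized algorithms. Under explicit parameter conditions, they match our PL and non-convex upper bounds up to universal constants, with no logarithmic gap.

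## 1 INTRODUCTION

Many FL systems see their clients in a recurring order. A ground station, for example, communicates with the satellites currently overhead, and that set moves along the orbit. Anonymous (2027) models this by a sliding window and analyzes Cycwin-FL, in which $S$ clients of the window each take $\tau$ local SGD steps per round.

Let $P=M/\gcd(M,N_w)$ be the period, $\kappa=L/\mu$ the PL condition number, and $\Delta$ the initial gap. The main theorem of that paper assumes $\gcd(M,N_w)\mid B$ and $T\ge256\kappa P\log T$, and gives
$$\mathbb E F(w^{(T)})-F^*\lesssim\frac{\Delta}{T^2}+\frac{\kappa\log T}{\mu T}\Sigma^2+\frac{\kappa^2\log^2T}{\mu T^2}\mathcal R^2. \tag{1}$$
Here $\Sigma^2=\frac{B-S}{S(B-1)}\gamma^2+\frac{\sigma^2}{\tau S}$ and $\mathcal R\ge P(\alpha+\Sigma)$. The constants $\sigma,\gamma,\alpha$ measure gradient noise, heterogeneity within a window, and window bias. Without the divisibility condition, the bound has a further term that does not decay.

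These arithmetic quantities can misrepresent a schedule. If $M=2B+1$ and $N_w=B$, then $P=M$, although no client is away for more than two consecutive rounds. We therefore ask how many rounds cyclic-window availability requires when the server may choose which available clients to contact and how to combine their replies.

### 1.1 Related work

FedAvg has been analyzed for disjoint cyclic groups (Cho et al., 2023) and general participation (Wang & Ji, 2022). For the related incremental gradient method, Koloskova et al. (2024) remove the epoch length from the step-size restriction, and Kim et al. (2025) prove method-specific lower bounds. Among corrected methods, MIFA has an average absence time multiplying its noise term (Gu et al., 2021). Amplified SCAFFOLD removes the dependence on heterogeneity, but its non-convex round bound contains a term of order at least $(M/S)L\Delta/\epsilon^2$ (Crawshaw & Liu, 2024). These two methods take participation as given, whereas our server selects within the window.

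Without availability constraints, Patel et al. (2022) and Cheng et al. (2024) obtain variance-reduced rates under sample-wise smoothness. Peng et al. (2026) determine the complexity of individually smooth finite sums with exact gradients, including the PL denominator $\log(1+\sqrt M/\kappa)$. Our sampling term extends theirs. The terms $\kappa\log(\Delta/\epsilon)$ and $\kappa\sigma^2/(\mu\epsilon)$ also have single-machine counterparts (Yue et al., 2023; Masiha et al., 2026). The new content here is the exact cost of the window and its additive combination with the other costs under two-level heterogeneity.

Our algorithm uses stratified client sampling (Fraboni et al., 2021), nested and tree-based gradient differences (Zhou et al., 2018; Arora et al., 2023), and the descent inequality of Li et al. (2021). Our lower bounds use rotated chains (Carmon et al., 2020), Bernoulli oracles and smooth progress indicators (Arjevani et al., 2023), and chains split between machines (Arjevani & Shamir, 2015). Spreading a hidden direction over many components, with separate gate and clipping scales, follows Peng et al. (2026).

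### 1.2 Contributions

1. We give PL and non-convex guarantees for every cyclic-window schedule. They involve neither $P$, nor a divisibility condition, nor $\alpha$.
2. We show that the PL guarantee implies a bound of the form (1) without its logarithmic factors and without its last term.
3. We prove matching lower bounds for arbitrary randomized algorithms, including those with adaptive local steps and unlimited memory.

**Notations.** The symbols $c,C$ denote positive universal constants that may change between occurrences. The relations $\lesssim,\gtrsim,\asymp$ hide only such constants. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 2 CYCWIN-VR: TRAINING PROTOCOL FOR EVERY CYCLIC PATTERN

### 2.1 Cyclic windows and admissible algorithms

There are $M\ge2$ clients, labelled $0,\dots,M-1$. We minimize $F=\frac1M\sum_mF_m$ over $\mathbb R^d$, starting from $0$, with $F(0)-F^*\le\Delta$. Let $1\le N_w\le B\le M$ and $1\le S\le B$. The window in round $t=0,1,\dots$ is
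$$\mathcal A^{(t)}=\{(tN_w+j)\bmod M:0\le j<B\}.$$
Define
$$U=M-B,\qquad\theta=U/M,\qquad W=\lceil U/N_w\rceil,$$
with $1/\theta=\infty$ if $B=M$. Note that $W\le U$, $W\le P-1$ and $M/B\le1+W$.

In each round, an *admissible algorithm* contacts at most $S$ clients of the window, and each makes at most $\tau$ stochastic-gradient queries. The choice of clients may depend on shared randomness and all replies from earlier rounds. A query may also depend on that client's earlier replies in the current round. The output $\hat w$ is any function of the randomness and the replies. Cycwin-FL is admissible.

### 2.2 Cycwin-VR

A contacted client receives one model and returns the mean of $\tau$ stochastic gradients there. From such replies, collected over several rounds, the server forms three estimators, which Appendix A defines.

- $\mathrm{Fresh}(x;Q,s)$ estimates $\nabla F(x)$. The parameters $Q\in[1,M]$ and $s\ge1$ control sampling error and noise.
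- $\mathrm{Wait}(x,y;b)$ estimates $\nabla F(x)-\nabla F(y)$ with integer batch parameter $b$, waiting for absent clients.
- $\mathrm{Skip}(x,y;b)$ estimates the same difference but may omit absent clients.

**Algorithm 1: One epoch of Cycwin-VR**

**Input:** model $x_0$, gradient estimate $v_0$, length $N$, parameters $Q,s$.

1. Set $J=\lfloor\log_2\sqrt Q\rfloor$ and $b_j=\lceil Q3^{j-J}+s(3/2)^j\rceil$ for $0\le j<J$.
2. For $i=1,\dots,N-1$, set $x_i=x_{i-1}-v_{i-1}/(12L)$. Let $2^j$ be the largest power of two dividing $i$, and set
$$v_i=\begin{cases}\mathrm{Fresh}(x_i;Q,s),&j\ge J,\\ v_{i-2^j}+\mathrm{Skip}(x_i,x_{i-2^j};b_j),&j<J,\ 2^j\theta\le1,\\ v_{i-2^j}+\mathrm{Wait}(x_i,x_{i-2^j};b_j),&\text{otherwise.}\end{cases}$$
3. Return a uniformly random one of $x_0,\dots,x_{N-1}$.

For PL objectives, each epoch starts from the previous output. Appendix B specifies the parameters and the estimates $v_0$.

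### 2.3 Comparison with Cycwin-FL

Both protocols use at most $S$ clients per round, $\tau$ gradients per contact, one vector in each direction, and no client state. Cycwin-VR changes client selection and aggregation, and replaces local steps by averaging. Our upper bounds concern this modified protocol. Our lower bounds apply to both.

## 3 CONVERGENCE ANALYSIS UNDER ARBITRARY CYCLIC PATTERNS

We use the assumptions behind (1), except for the divisibility condition.

**Assumption 1 (Smoothness).** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** A query to client $m$ at $w$ uses fresh independent randomness. Its reply has mean $\nabla F_m(w)$ and variance at most $\sigma^2$.

**Assumption 3 (Window heterogeneity).** Write $F_{\mathcal A}=\frac1B\sum_{m\in\mathcal A}F_m$. For every window $\mathcal A$ and every $m\in\mathcal A$, we have $\|\nabla F_m-\nabla F_{\mathcal A}\|\le\gamma$ and $\|\nabla F_{\mathcal A}-\nabla F\|\le\alpha$ everywhere. We allow $\alpha$ and $\gamma$ to be infinite.

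Set $\delta^2(Q,s)=\sigma^2/(\tau s)+\gamma^2/Q$, omitting the second term when $Q=M$. Call $Q$ *coarse* if $Q<M$ and $4\theta\sqrt Q\le1$. Let $W_Q=0$ for coarse $Q$, and $W_Q=W$ otherwise.

**Lemma 3.1 (Estimation through a moving window).** *Under Assumptions 1–3, the following hold from any starting round, conditionally on a past that determines $x,y$.*

1. *Fresh has mean squared error at most $\delta^2(Q,s)$ and takes at most $C(1+W_Q+(Q+s)/S)$ rounds.*
2. *Wait is unbiased, has variance at most $(L^2\|x-y\|^2+2\sigma^2/\tau)/b$, and takes at most $C(1+W+b/S)$ rounds.*
3. *Skip has the same variance bound, has bias at most $2\theta L\|x-y\|$, and takes at most $C(1+b/S)$ rounds.*

*Proof.* See Appendix A. □

### 3.1 Convergence rates for PL objectives

**Assumption 4 (PL condition).** For some $0<\mu\le L$, we have $\|\nabla F\|^2\ge2\mu(F-F^*)$ everywhere.

For a target gap $\epsilon\le\Delta/2$, define
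$$\ell=\log\frac\Delta\epsilon,\qquad Q_\epsilon=\min\Big\{M,1+\frac{\gamma^2}{\mu\epsilon}\Big\},\qquad\ell_\gamma=\min\Big\{\ell,\log\Big(2+\frac{\gamma^2}{M\mu\epsilon}\Big)\Big\},$$
and let
$$\mathsf K(l,\rho)=1+\frac{l}{\log(1+\rho/\kappa)}.$$
We have $\mathsf K(l,\rho)\ge l\kappa/\rho$. Multiplying $l$, $\rho$ or $\kappa$ by a constant changes $\mathsf K$ by at most a constant factor.

**Theorem 3.1 (PL round complexity).** *Under Assumptions 1–4, for every schedule, Cycwin-VR attains $\mathbb EF(\hat w)-F^*\le\epsilon$ within $C\mathcal T_{\rm PL}$ rounds, where*
$$\boxed{\mathcal T_{\rm PL}=\kappa\ell+W\,\mathsf K(\ell,1/\theta)+\frac{Q_\epsilon}{S}\,\mathsf K(\ell_\gamma,\sqrt{Q_\epsilon})+\frac{\kappa\sigma^2}{\mu\tau S\epsilon}.} \tag{2}$$

*Proof sketch.* Omitting absent clients from a gradient difference causes a bias of order $\theta L$ times the distance travelled. Descent absorbs this bias over $1/\theta$ steps. The server therefore waits $W$ rounds only once per $1/\theta$ steps. When an epoch is shorter than this, estimates are shared between epochs. Appendix B gives the proof. □

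The four terms are the costs of conditioning, absence, client sampling and noise. For $\kappa\ge1/\theta$, the first two combine to order $\kappa(1+\theta W)\ell$. Thus $1+\theta W$ takes the place of the period. For $N_w=1$ and $B=M-\sqrt M$, it equals $2$, whereas $P=M$ and $W=\sqrt M$.

The next theorem has the same form as (1).

**Theorem 3.2 (PL convergence for a given horizon).** *Under Assumptions 1–4, let $T_0=W+\kappa(1+\theta W)$. For every $T\ge1$, Cycwin-VR can be tuned without knowing $\Delta,\sigma,\alpha,\gamma$ so that, within $T$ rounds,*
$$\mathbb EF(\hat w)-F^*\le8\Delta e^{-cT/T_0}+\frac C\mu\Big(\frac{\kappa\sigma^2}{\tau ST}+\frac{\gamma^2}{ST}+\frac{\kappa^2\gamma^2}{S^2T^2}\Big). \tag{3}$$
*A second such tuning removes both $\gamma$ terms and replaces $T_0$ by $T_1=T_0+(M+\kappa\sqrt M)/S$.*

*Proof.* See Appendix B.2. □

To compare with (1), let $T\ge C\kappa P\log T$ and $T\ge2$. If $S\le B/2$, use $T_0\le2\kappa P$ and $\gamma^2/S\le2\Sigma^2$. If $S>B/2$, then $M/S\le2P$, so $T_1\le6\kappa P$ and we use the second tuning. In both cases,
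$$\mathbb EF(\hat w)-F^*\lesssim\frac\Delta{T^2}+\frac{\kappa\Sigma^2}{\mu T}.$$
This holds for balanced and unbalanced schedules alike. In addition, the $1/T$ heterogeneity term in (3) has no factor $\kappa$. With exact gradients, the second tuning converges linearly even for $S=1$.

### 3.2 Convergence rates for general smooth non-convex objectives

**Theorem 3.3 (Non-convex round complexity).** *Under Assumptions 1–3, let $\epsilon^2\le L\Delta$ and $Q'_\epsilon=\min\{M,1+\gamma^2/\epsilon^2\}$. Cycwin-VR attains $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ within $C\mathcal T_{\rm nc}$ rounds, where*
$$\mathcal T_{\rm nc}=W+\frac{Q'_\epsilon}S+\frac{L\Delta}{\epsilon^2}\Big(1+\theta W+\frac{\sqrt{Q'_\epsilon}}S+\frac{\sigma^2}{\tau S\epsilon^2}\Big). \tag{4}$$

*Proof.* See Appendix B.2. □

Only gradient noise produces an $\epsilon^{-4}$ term. For $P$ disjoint groups, the remaining coefficient of $L\Delta/\epsilon^2$ is at most $P+\sqrt M/S$, compared with at least $M/S$ in the bound for Amplified SCAFFOLD.

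## 4 LOWER BOUNDS UNDER ARBITRARY CYCLIC PATTERNS

Assume $B<M$. Call the schedule *disjoint* if $N_w=B$ and $B\mid M$. Otherwise windows overlap, and $\gamma$ also restricts their bias. Define
$$\bar\alpha=\alpha\ \text{ for disjoint schedules},\qquad\bar\alpha=\min\{\alpha,\gamma U/B\}\ \text{ otherwise}.$$
Let $T^*_{\rm PL}$ be the least number of rounds in which, in every dimension, some admissible algorithm attains the target of Theorem 3.1 on all instances satisfying its assumptions. Define $T^*_{\rm nc}$ likewise for Theorem 3.3. Below, $C_0$ is a sufficiently large universal constant.

**Theorem 4.1 (Optimality for PL objectives).** *Suppose*
$$\kappa\ge C_0,\qquad\Delta\ge C_0\epsilon,\qquad\mu\sqrt{\Delta\epsilon}\le\bar\alpha^2,\qquad\gamma\le\alpha\sqrt B.$$
*Then $T^*_{\rm PL}\asymp\mathcal T_{\rm PL}$.*

**Theorem 4.2 (Optimality for non-convex objectives).** *Suppose $L\Delta\ge C_0\epsilon^2$, $\bar\alpha\ge C_0\epsilon$ and $\gamma\le\alpha\sqrt B$. Then $T^*_{\rm nc}\asymp\mathcal T_{\rm nc}$.*

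*Proof sketch.* We build a chain of hidden directions that must be discovered in order. Each direction is held by about $U/2$ clients who are absent for the next $W/2$ rounds when it can first be discovered. Concentrating it on these clients costs a factor $1/\theta$ in smoothness, which limits the length of the chain. Three variants give the other terms. Appendices C and D contain the proofs. □

The conditions on $\bar\alpha$ ask for a target finer than the window bias. The last condition allows windows the bias $\gamma/\sqrt B$ that independently drawn clients would produce. Both are automatic when $\alpha=\gamma=\infty$.

For any fixed $\alpha,\gamma>0$ and $\kappa\ge C_0$, both conclusions hold for all sufficiently small $\epsilon$. Indeed, apply the lower bounds with $\gamma$ reduced to $\min\{\gamma,\alpha\sqrt B\}$. As $\epsilon\to0$, eventually $Q_\epsilon=Q'_\epsilon=M$ and $\ell_\gamma\ge\ell/2$ for either value of $\gamma$.

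## 5 CONCLUSION

The period and the balance condition describe how FedAvg responds to a cyclic window. The optimal round complexity depends instead on how many clients are absent and for how long. Our lower bounds use high dimension and the full oracle class of Assumption 2. We do not claim optimality outside the stated parameter ranges, and we report no experiments.

## A PROOF OF LEMMA 3.1

**Requests.** Identify client $m$ with $[m,m+1)$, and let $B'=N_w\lfloor B/N_w\rfloor>B/2$. Cut $[0,M)$ at the multiples of $M/b$ and of $B'$. Every piece lies inside a window, because each multiple of $B'$ starts one.

Draw an independent uniform point from each piece and address a request to the client containing it. Weight the request by the length of its piece divided by $M$. The weights sum to one and are at most $1/b$. The weighted sum of replies is unbiased for the population mean.

**Service time.** In each round, contact as many available clients with pending requests as possible, up to $S$, and serve one request at each. A client $m$ has at most $b/M+2$ requests. The clients within circular distance less than $B$ of $m$ have at most $2Bb/M+8$.

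Whenever $m$ is available with a pending request, either $m$ or $S$ of those neighbours are served. Hence $m$ is finished after
$$n=\lceil3Bb/(MS)\rceil+10$$
rounds of availability.

The position $(m-tN_w)\bmod M$ decreases cyclically by $N_w$, and $m$ is absent exactly when it lies in $[B,M)$. Since $N_w\le B$, each absence lasts at most $W$ rounds. It is followed by at least $\lfloor B/N_w\rfloor\ge B/(2N_w)$ rounds of presence. Using $WN_w\le M$ and $M/B\le1+W$, all requests are served within
$$n+W(1+2nN_w/B)\le W+3nM/B\le C(1+W+b/S)$$
rounds.

**Wait.** Serve the same requests at $x$ and then at $y$, and take the weighted difference. Each request contributes a difference with second moment at most $L^2\|x-y\|^2+2\sigma^2/\tau$. Independence and the bound on the weights give the claim.

**Skip.** If $W<2n$, use Wait, which then takes $C(1+b/S)$ rounds. Otherwise discard the requests to clients absent in any of the next $2n$ rounds, and keep the other weights. At most $U+(W-1)N_w\le2U$ clients are affected, so the bias is at most $2\theta L\|x-y\|$. The remaining requests take at most $n$ rounds per model. The variance bound is unchanged.

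**Fresh.** If $Q=M$, serve the requests at $x$ with $b=M\lceil s/M\rceil$. Every piece lies inside one client, so only gradient noise remains.

If $Q<M$ is not coarse, take $b=\lceil Q+s\rceil$. The gradients in a piece are within $\gamma$ of one window mean. The variance is therefore at most $(\gamma^2+\sigma^2/\tau)/b$.

If $Q$ is coarse, then $\theta\le1/4$ and any two windows intersect. Every client gradient is thus within $3\gamma$ of every window mean, and
$$\|\nabla F-\nabla F_{\mathcal A}\|=\Big\|\frac1M\sum_{m\notin\mathcal A}(\nabla F_m-\nabla F_{\mathcal A})\Big\|\le3\theta\gamma.$$
Sample $S$ available clients uniformly in each of $\lceil3(Q+s)/S\rceil$ rounds and average the replies. The squared bias is at most $9\gamma^2/(16Q)$, and the variance is at most $\delta^2(Q,s)/3$. □

## B PROOFS OF THE CONVERGENCE RESULTS

### B.1 One epoch

**Lemma B.1.** *Suppose $\mathbb E\|v_0-\nabla F(x_0)\|^2\le\delta^2$ and $\delta(Q,s)\le\delta$. Put $\Xi=24L(\mathbb EF(x_0)-F^*)/N+21\delta^2$. The output $z$ of Algorithm 1 satisfies*
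$$\mathbb E\|\nabla F(z)\|^2\le\Xi,\qquad L^2\mathbb E\|z-x_0\|^2\le N^2\Xi/48.$$
*The epoch takes at most $CN(1+\theta W+(\sqrt Q+s)/S)$ rounds.*

*Proof.* Let $\eta=1/(12L)$, $x_N=x_{N-1}-\eta v_{N-1}$, and $e_i=v_i-\nabla F(x_i)$. Sums over $i$ run from $0$ to $N-1$. Define
$$Z_i(k)=\eta\sum_{1\le l\le\min\{k,i\}}\|v_{i-l}\|.$$
Cauchy–Schwarz gives $\sum_iZ_i(k)^2\le k^2\eta^2\sum_i\|v_i\|^2$.

Unrolling $v_i$ gives $v_0$ or a Fresh estimate, plus at most one difference at each level $j<J$. These differences cover non-overlapping index intervals. The one at level $j$ lies in $(i-2^{j+1},i]$.

Their centered errors are martingale differences, hence orthogonal. Only levels with $2^j\theta\le1$ are biased, so the total bias is at most $2\theta LZ_i(2/\theta)$. Lemma 3.1 gives
$$\mathbb E\|e_i\|^2\le3\Big[\delta^2+\sum_{j<J}\frac{L^2\mathbb EZ_i(2^{j+1})^2+2\sigma^2/\tau}{b_j}+4\theta^2L^2\mathbb EZ_i(2/\theta)^2\Big].$$
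Since $4^J\le Q$, we have $\sum_{j<J}4^{j+1}/b_j\le12$. Also $\sum_{j<J}1/b_j\le3/s$. Consequently,
$$\sum_i\mathbb E\|e_i\|^2\le21N\delta^2+84L^2\eta^2\sum_i\mathbb E\|v_i\|^2. \tag{5}$$

Smoothness implies
$$F(x_{i+1})\le F(x_i)-\frac\eta2\Big(\|\nabla F(x_i)\|^2+\frac{11}{12}\|v_i\|^2-\|e_i\|^2\Big).$$
Sum this and apply (5), noting that $84L^2\eta^2=7/12$:
$$\sum_i\mathbb E\|\nabla F(x_i)\|^2+\frac13\sum_i\mathbb E\|v_i\|^2\le N\Xi.$$
Both estimates follow, the second from $\|z-x_0\|^2\le\eta^2N\sum_i\|v_i\|^2$.

Level $j$ occurs at most $N/2^j$ times, and
$$\sum_{j<J}2^{-j}b_j\le2+4\sqrt Q+4s,\qquad\sum_{j:\,2^j\theta>1}2^{-j}\le2\theta.$$
This bounds the cost of the differences.

Fresh is called at most $2N/\sqrt Q$ times, so it remains to check $W_Q/\sqrt Q\le1+4\theta W$. For $Q<M$, this follows from the definition of coarse. For $Q=M$, use $W/\sqrt M\le1+W^2/M\le1+\theta W$. □

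### B.2 Proofs of Theorems 3.2 and 3.3

For a desired accuracy $\delta$, the parameters
$$Q(\delta)=\min\{M,1+2\gamma^2/\delta^2\},\qquad s(\delta)=1+2\sigma^2/(\tau\delta^2) \tag{6}$$
give $\delta(Q,s)\le\delta$. Theorem 3.3 follows from one epoch with $\delta^2=\epsilon^2/42$, $N=\lceil48L\Delta/\epsilon^2\rceil$, and $v_0$ computed by Fresh.

Under PL, take $N=\lceil96\kappa\rceil$. Let $z_k$ be the start of epoch $k$, and let $\Phi_k=\mathbb EF(z_k)-F^*$. If Lemma B.1 applies with accuracy $\delta_k$, then
$$\Phi_{k+1}\le\Phi_k/8+21\delta_k^2/(2\mu). \tag{7}$$

For Theorem 3.2, set $K=\lfloor cT/T_0\rfloor$, $\bar s=cTS/\kappa$ and $\bar Q=\min\{cTS,\bar s^2\}$. In epoch $k=0,\dots,K-1$, use
$$s_k=1+2^{k-K}\bar s,\qquad Q_k=\min\{M,1+2^{k-K}\bar Q\},$$
and compute $v_0$ by Fresh. The total cost is at most
$$C\big[KT_0+\bar Q/S+\kappa(\sqrt{\bar Q}+\bar s)/S\big]\le T$$
for small $c$. Unrolling (7) gives
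$$\Phi_K\le8^{-K}\Delta+\frac C\mu\Big(\frac{\sigma^2}{\tau\bar s}+\frac{\gamma^2}{\bar Q}\Big),$$
which implies (3). For the second tuning, take $Q_k=M$ and $K=\lfloor cT/T_1\rfloor$. □

### B.3 Proof of Theorem 3.1

Run $K=\lceil\log_4(\Delta/\epsilon)\rceil$ epochs with $N=\lceil96\kappa\rceil$ and $\delta_k^2=\mu\Delta4^{-k}/84$. Take $Q_k,s_k$ from (6).

Suppose the initial estimate of each epoch $p<k$ has $L^2$ error at most $\delta_p$. Then (7) and Lemma B.1 give
$$\Phi_k\le4^{-k}\Delta,\qquad L\|z_k-z_p\|_{L^2}\le2N\delta_p\quad(p\le k). \tag{8}$$
We construct these estimates inductively, and then count rounds.

**Initial estimates.** Let $\Pi(\rho)$ be the largest $k\in\{1,2,4,\dots\}$ with $24N2^k\le\rho$, or $1$ if there is none. Since $\rho<24N4^{\Pi(\rho)}$, we have $\Pi(\rho)\gtrsim\log(1+\rho/\kappa)$. Put
$$K_1=\Pi(\sqrt M),\qquad K_2=\Pi(\min\{\sqrt M,1/\theta\}),$$
so that $K_2\mid K_1$.

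The epochs form three consecutive phases. In phase I, $Q_k$ is coarse. In phase II, $Q_k<M$ is not coarse. In phase III, $Q_k=M$.

In phase I, use $\mathrm{Fresh}(z_k;Q_k,s_k)$. Divide each of the other phases into *short runs* of $K_2$ epochs. In phase III, group these into *long runs* of $K_1$ epochs. In phase II, each short run is also a long run. Final runs may be incomplete.

For epoch $k$, let $[p,p']$ be its long run and $[q,q']$ its short run. Use the estimate
$$\mathrm{Fresh}(z_p)+\mathrm{Wait}(z_q,z_p;b)+\mathrm{Skip}(z_k,z_q;b'),$$
where Fresh is tuned by (6) to accuracy $\delta_{p'}/3$, and
$$b=\lceil36N^24^{q'-p}+9s_{q'}\rceil,\qquad b'=\lceil144N^24^{k-q}+36s_k\rceil.$$
The first term is computed once per long run, and the second once per short run. Omit the second term if $q=p$, and the third if $k=q$.

By (8) and Lemma 3.1, each of the first two terms has $L^2$ error at most $\delta_k/3$. The centered error of the third is at most $\delta_k/6$ in $L^2$. If the third term is present, then $K_2>1$, so $24N2^{K_2}\le1/\theta$. Its bias is then at most $4\theta N2^{k-q}\delta_k\le\delta_k/6$ in $L^2$. This closes the induction and proves $\Phi_K\le\epsilon$.

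**Cost of the epochs.** For $k<K$, we have $\delta_k^2\ge\mu\epsilon/84$. Geometric summation gives
$$\sum_ks_k\lesssim\ell+\frac{\sigma^2}{\tau\mu\epsilon},\qquad\sum_{\rm I,II}Q_k\lesssim\ell+Q_\epsilon,\qquad\sum_{\rm I,II}\sqrt{Q_k}\lesssim\ell+\sqrt{Q_\epsilon}. \tag{9}$$
Phase III requires $\delta_k^2\le4\gamma^2/M$. It therefore has at most $C\ell_\gamma$ epochs, and it is nonempty only if $Q_\epsilon\asymp M$. By Lemma B.1, the epochs cost at most
$$C\Big[\kappa(1+\theta W)\ell+\frac{\kappa\sqrt{Q_\epsilon}\,\ell_\gamma}S+\frac{\kappa\sigma^2}{\mu\tau S\epsilon}\Big]\lesssim\mathcal T_{\rm PL}.$$

**Cost of the initial estimates.** Their noise batches are covered by (9), as are the Fresh batches of phases I and II. A Skip in phase II has $144N^24^{k-q}\le\theta^{-2}/4\le4Q_k$, so it is covered too.

In a long run of phase III, differences occur only if $K_1>1$. Their remaining batch sizes sum geometrically to at most $CN^24^{K_1}\le CM$. Including Fresh, these runs cost at most $C(M/S)(1+\ell_\gamma/K_1)$ rounds, apart from noise and waiting. This is within the third term of (2).

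Finally, waiting costs at most $CW(1+\ell/K_2)$. If $W\le\kappa$, this is at most $C\kappa\ell$. Otherwise $U>\kappa$, so
$$\log\big(1+1/(\theta\kappa)\big)\le\log(1+M/\kappa^2)\le2\log(1+\sqrt M/\kappa).$$
Hence $K_2\gtrsim\log(1+1/(\theta\kappa))$, and waiting is within the second term of (2). □

## C HARD INSTANCES

### C.1 A smooth PL chain with bounded heterogeneity

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Take integers $n,D\ge1$ and a ratio $r\in(0,1]$. Write
$$a_j=r^j,\qquad A_j=\sum_{i=j}^na_i^2,\qquad u=D^{-1/2}(1,\dots,1).$$
For $y=(y_1,\dots,y_n)$ with blocks $y_j\in\mathbb R^D$, let $t_{jk}=\sqrt D\,y_{jk}/a_j$. Set $g_0=1$ and
$$g_j=\Gamma\Big(\frac1D\sum_k\Gamma(t_{jk})\Big),\qquad\zeta_j=1-\Gamma\Big(\frac{\sum_ky_{jk}^2\Gamma(|t_{jk}|)}{H^2a_{j-1}^2}\Big),\qquad\pi_j=\zeta_jy_j.$$
Here $H\ge6$ is a universal constant fixed below.

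Split $\{1,\dots,n\}$ into consecutive groups of $\lfloor1/(1-r)\rfloor$ indices. The last group may be shorter, and there is one group if $r=1$. If the group of $j$ ends at $j'$, put $\Theta_j=1-\Gamma(\sum_{i=j}^{j'-1}g_i)$.

For an array $\psi=(\psi_j)$ of vectors in $\mathbb R^D$, write $|\psi|=\max_j\|\psi_j\|$. Define
$$h=-\sum_ja_jg_{j-1}\big(Ha_{j-1}+\langle u,\pi_j\rangle\big),\qquad E_\psi=\sum_ja_jg_{j-1}\Theta_j\langle\psi_j,\pi_j\rangle.$$

A *design* consists of vectors $o^m_j\in\mathbb R^D$ with $\frac1M\sum_mo^m_j=u$. Client $m$ *owns* the coordinates of block $j$ in the support of $o^m_j$. Put $\psi^m_j=u-o^m_j$, and let $\psi^{\mathcal A}$ be the mean of $\psi^m$ over a window. Let $\rho\ge1$, $\rho_\alpha$ and $\rho_\gamma$ bound $|\psi^m|$, $|\psi^{\mathcal A}|$ and $|\psi^m-\psi^{\mathcal A}|$, respectively, for all windows $\mathcal A$ and $m\in\mathcal A$.

For $V\in\mathbb R^{d\times nD}$ with orthonormal columns, set
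$$f_m(x)=\tfrac12\|x\|^2+\chi(x)\,(h+E_{\psi^m})(V^\top x),\qquad\chi(x)=1-\Gamma\big(\|x\|/(4R)\big).$$
Their mean is $f(x)=\frac12\|x\|^2+\chi(x)h(V^\top x)$. For $j_0\le n$, call $x$ *unfinished at $j_0$* if $\|x\|\ge R$, or if $g_j(V^\top x)=0$ for all $j\ge j_0$.

**Lemma C.1.** *There is a universal $C_1\ge1$ such that the following hold for all sufficiently large $R$, independently of $d$ and $V$.*

1. *Each $f_m$ is $L_0$-smooth, where $L_0=C_1(1+\rho r)$. Assumption 3 holds with $\alpha=C_1a_1\rho_\alpha$ and $\gamma=C_1a_1\rho_\gamma$.*
2. *We have $f(0)-f^*\le C_1A_1$ and $f-f^*\le C_1(A_1/a_1^2)\|\nabla f\|^2$.*
3. *If $x$ is unfinished at $j_0$, then $f(x)-f^*\ge A_{j_0}/64$ and $\|\nabla f(x)\|^2\ge a_n^2/128$.*

*Proof.* **Derivative bounds.** The inner mean in $g_j$ has gradient norm at most $C/a_j$ and a diagonal Hessian bounded by $C/a_j^2$. Hence
$$\|\nabla^2g_j\|\le C/a_j^2,\qquad\|\nabla g_j\|\le C\sqrt{g_j}/a_j,\qquad|\langle y_j,\nabla g_j\rangle|\le C. \tag{10}$$
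The second bound follows from the first and $g_j\ge0$. The third holds because $t\Gamma'(t)$ is bounded.

The numerator in $\zeta_j$ lies between $\|y_j\|^2-a_j^2/4$ and $\|y_j\|^2$. Its gradient is at most $C\|y_j\|$, and its Hessian is bounded. Thus $\pi_j=y_j$ for $\|y_j\|\le Ha_{j-1}/2$, and $\pi_j=0$ for $\|y_j\|\ge Ha_{j-1}$. Moreover,
$$\|\pi_j\|\le Ha_{j-1},\qquad\|\pi_j'\|\le C,\qquad\|\pi_j''\|\le C/a_{j-1}, \tag{11}$$
with $C$ independent of $H$.

**The PL inequality.** Let $G=\frac12\|y\|^2+h$ and $\mathsf d_j=\|y_j-a_ju\|$. Call block $j$ *large* if $\|y_j\|\ge Ha_{j-1}/2$. For a large block, (10) and (11) give
$$\langle y_j,\nabla_jG\rangle\ge\|y_j\|^2-Ca_j\|y_j\|-CHa_j^2\ge\tfrac12\|y_j\|^2$$
once $H$ is large enough. Fix such an $H$.

If block $j$ is not large and $g_{j-1}=1$, then $\nabla_jG$ equals $y_j-a_ju$ minus a nonnegative multiple of $\nabla g_j$. The entries of $\nabla g_j$ are nonnegative, and they vanish unless the corresponding entry of $y_j-a_ju$ is negative. Combining the two cases,
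$$\|\nabla_jG\|\ge\mathsf d_j/4\quad\text{if block }j\text{ is large or }g_{j-1}=1. \tag{12}$$

Let $G^*$ be the value of $G$ at $(a_1u,\dots,a_nu)$, and put $e_j=\frac12\|y_j\|^2+\frac12a_j^2-a_j\langle u,\pi_j\rangle$. Then
$$G-G^*=\sum_j\Big[e_j+a_j(1-g_{j-1})\big(Ha_{j-1}+\langle u,\pi_j\rangle\big)\Big]. \tag{13}$$
For a block that is not large, $e_j=\mathsf d_j^2/2$. For a large block, $\|y_j\|\ge3a_j$, and both $\sqrt{2e_j}$ and $\mathsf d_j$ lie within $a_j$ of $\|y_j\|$. In both cases, $\mathsf d_j^2/8\le e_j\le2\mathsf d_j^2$. So $G^*=\min G$ and $G(0)-G^*\le CA_1$.

If all gates equal one, (12) and (13) give $G-G^*\le32\|\nabla G\|^2$. Whenever $g_j<1$, more than half of the $t_{jk}$ are below $1/2$, so $\mathsf d_j^2\ge a_j^2/8$ and $e_j\ge a_j^2/64$. For the first such index $j_*$, (12) gives $\|\nabla G\|^2\ge a_{j_*}^2/128$.

Each summand of (13) with $j\le j_*$ is at most $32\|\nabla_jG\|^2$. Each later one is at most $32\|\nabla_jG\|^2+Ca_{j-1}^2$. Since $A_{j_*}/a_{j_*}^2\le A_1/a_1^2$,
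$$G-G^*\le32\|\nabla G\|^2+CA_{j_*}\le C(A_1/a_1^2)\|\nabla G\|^2.$$

Because $h\le0$, we have $f(x)\ge G(V^\top x)+\frac12\|x-VV^\top x\|^2$, with equality for $\|x\|\le R$. For large $R$, this gives $f^*=G^*$ and proves parts 2 and 3 inside the ball. Outside it, boundedness of $h$ and $\nabla h$ gives $\|\nabla f\|\ge\|x\|/2$ and $\|x\|^2/4\le f-f^*\le\|x\|^2$. Both parts therefore hold there too.

**Smoothness and heterogeneity.** Each summand of $h$ has bounded Hessian and involves two adjacent blocks. Thus $\|\nabla^2h\|\le C$.

Consider the part of $E_\psi$ from one group, and let $a$ be the first $a_j$ in that group. We claim that its gradient is at most $C|\psi|a$ and its Hessian at most $C|\psi|r$. If $r<1/2$, the group has one index and $\Theta_j=1$, so this follows from (10) and (11).

If $r\ge1/2$, all scales in the group, including the preceding one, are within a factor $4$ of $a$. Only indices with $\sum_{i=j}^{j'-1}g_i\le1/2$ contribute near a given point. They form a final segment of the group. Sum over this segment, and let primes denote derivatives along a unit vector. Then (10) and Cauchy–Schwarz give
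$$\sum g_{j-1}\le\tfrac32,\qquad\sum|g_{j-1}'|\le C/a,\qquad\sum|g_{j-1}''|\le C/a^2.$$
The same argument gives $|\Theta_j'|\le C/a$ and $|\Theta_j''|\le C/a^2$. The product rule and (11) prove the claim.

Successive values of $a$ have ratio at most $e^{-1/2}$, and each block enters at most two groups. Therefore
$$\|\nabla E_\psi\|\le C|\psi|a_1,\qquad\|\nabla^2E_\psi\|\le C|\psi|r.$$
Also $|E_\psi|\le Hn|\psi|$, and the first two derivatives of $\chi$ are $O(1/R)$ and $O(1/R^2)$. For large $R$, the cutoff therefore changes only the constants. Part 1 follows because $E_\psi$ is linear in $\psi$. □

### C.2 Four designs

The designs have the following parameters. The last column is the cost per block used in Lemma C.2.

| Design | $D$ | $\rho$ | $\rho_\alpha$ | $\rho_\gamma$ | $\mathsf t$ |
|---|---|---|---|---|---|
| Absence | $1$ | $8/\theta$ | $16$ | $32B/U$, or $0$ if disjoint | $W/2$ |
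| Sampling | $4\le D\le M$ | $3\sqrt D$ | $3+3\sqrt{D/B}$ | $4\sqrt D$ | $D/(8S)$ |
| Alternation | $1$ | $2$ | $2$ | $3$ | $1$ |
| Noise | $1$ | $1$ | $0$ | $0$ | $1/(4pS\tau)$ |

**Absence.** Let $W'=\lceil U/(2N_w)\rceil\ge W/2$. An arc of $U-(W'-1)N_w>U/2$ clients is absent throughout rounds $(j-1)W',\dots,jW'-1$. Choose a subarc of $U'=\lceil U/2\rceil$ clients. At its $i$th client, make $o_j^m$ proportional to $\min\{i,U'+1-i\}$. Set it to zero elsewhere, and normalize the total to $M$.

The unnormalized total is at least $U'^2/4$. Hence $o_j^m\le8M/U$, and neighbouring values differ by at most $16M/U^2$. Window means are at most $\min\{M/B,8M/U\}\le16$. The variation within a window is at most $\min\{8M/U,16MB/U^2\}\le32B/U$.

For a disjoint schedule, instead give equal weight to all clients absent throughout those rounds. They form at least half of the windows. The weights are then at most $2$ and constant on each window.

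**Sampling.** Partition the clients into residue classes $O_k$ modulo $D$, so that $|O_k|\ge M/(2D)$. For $m\in O_k$, let $o^m_j$ have the single nonzero entry $M/(\sqrt D|O_k|)\le2\sqrt D$ in coordinate $k$. A window contains at most $B/D+2$ members of each class. Its mean vector therefore has squared norm at most $4+8D/B$.

**Alternation.** Give equal weight to the clients with the parity of $j$. This weight is at most $3$.

**Noise.** Take $r=1$ and $o^m_j=1$, so every $f_m$ equals $f$. Let $J(x)$ be the last index with $|y_j|\ge1/4$, where $y=V^\top x$, or $0$ if there is none. Let $f^{[J]}$ be $f$ with all columns of $V$ after the $J$th replaced by zero. With a fresh $\xi\sim\mathrm{Bernoulli}(p)$ and $J=J(x)$, the oracle returns
$$\nabla f^{[J]}(x)+\frac\xi p\big(\nabla f(x)-\nabla f^{[J]}(x)\big).$$
Near $x$, the difference $f-f^{[J]}$ equals $-\chi g_Jy_{J+1}$, or zero if $J=n$. Its gradient is bounded. The oracle is thus unbiased, with variance at most $C(1-p)/p$.

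The other three designs use exact gradients.

### C.3 Progress of an arbitrary algorithm

**Lemma C.2.** *For each design, suppose $T<\mathsf t j_0$ and $d$ is sufficiently large. For every admissible $T$-round algorithm, there is a $V$ such that its output is unfinished at $j_0$ with probability at least $1/2$.*

*Proof.* Draw $V$ uniformly, and first consider the exact-gradient designs.

**A simulated run.** Maintain a set of *known* coordinates of $y$, initially empty. A block is *open* if more than $D/4$ of its coordinates are known. Each contacted client enlarges its own copy of this set by repeating two rules:

- (a) add all coordinates of open blocks;
- (b) add the coordinates it owns in the first block that is not open.

Answer its queries using $f_m$ with the columns of $V$ unknown to it replaced by zero. After the round, take the union of the copies and apply (a). Open blocks always form an initial segment, and nothing is known beyond the first unopened block.

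**The simulation is accurate.** Call a point *safe* if $\|x\|\ge2R$ or all its unknown coordinates satisfy $|t_{jk}|<1/4$. In the first case, the real and simulated replies are both $x$.

In the second case, let $j$ be the first unopened block, if there is one. Then $g_i=0$ for $i\ge j$, and $\Theta_j=1$. Later summands of $h+E_{\psi^m}$ vanish, and earlier ones involve only known coordinates. Summand $j$ is
$$-a_jg_{j-1}\big(Ha_{j-1}+\zeta_j\langle o^m_j,y_j\rangle\big).$$
It too is independent of the unknown coordinates, since $\zeta_j$ ignores those with $|t_{jk}|<1/4$. So real and simulated replies agree at safe points.

Fix the algorithm's randomness. Each simulated query, together with its known set, is determined by the columns revealed to that client. Conditionally on them, an unknown column is uniform on the unit sphere of a subspace of dimension at least $d-nD$. If $\|x\|\le2R$, its inner product with $x$ has second moment at most $4R^2/(d-nD)$.

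By Markov's inequality and a union bound, all queries and the output are safe with probability at least $3/4$ for large $d$. On this event, the two runs coincide. A safe output is unfinished at $j_0$ unless block $j_0$ is open.

**Counting rounds.**

- *Absence.* Block $j$ cannot open before block $j-1$, and its owners are absent in rounds $(j-1)W',\dots,jW'-1$. By induction, it cannot open before round $jW'$.
- *Sampling.* One coordinate cannot open an empty block, because $D\ge4$. Each contact therefore adds at most two coordinates by rule (b). Opening $j_0$ blocks needs more than $j_0D/4$ such additions.
- *Alternation.* No client owns consecutive blocks, so at most one block opens per round.

In each case, block $j_0$ stays unopened when $T<\mathsf tj_0$.

**Noise.** Order the queries by round, then by client, then by local step. After a query with $\xi=1$ is posed, reveal the next column. Answer every query with the unknown columns replaced by zero.

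For a query that is safe when posed, $J(x)$ is at most the number of columns then known. Its real reply uses the first $J(x)$ columns, and at most one more when $\xi=1$. The same coupling therefore applies. By Markov's inequality, $j_0$ columns are revealed with probability at most $TS\tau p/j_0<1/4$.

Averaging over $V$ gives a fixed matrix with the stated property. □

## D PROOFS OF THE LOWER BOUNDS

Theorems 3.1 and 3.3 give the upper bounds. It suffices to prove each term of (2) and (4) separately as a lower bound.

### D.1 Scaling

For $\lambda>0$, set
$$F_m(w)=\lambda f_m\big(w\sqrt{L/(\lambda L_0)}\big),\qquad\beta=a_1\sqrt{\lambda L/L_0}.$$
Each $F_m$ is $L$-smooth. Gaps are multiplied by $\lambda$ and gradients by $\beta/a_1$.

Assumption 3 holds if $C_1\beta\rho_\alpha\le\alpha$ and $C_1\beta\rho_\gamma\le\gamma$. With $c_1=1/(32C_1)$, the table gives the following sufficient conditions.

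- *Absence:* $\beta\le c_1\bar\alpha$.
- *Alternation:* $\beta\le c_1\bar\alpha$ and $\theta<1/2$. The latter implies $\bar\alpha\le\gamma$.
- *Sampling:* $\beta\le c_1\min\{\bar\alpha,\gamma/\sqrt D\}$. Here we use $\gamma\le\alpha\sqrt B$.

The noise design has no heterogeneity. Choosing $p$ so that its scaled variance bound $C\beta^2(1-p)/p$ equals $\sigma^2$ gives
$$\mathsf t\gtrsim\sigma^2/(\beta^2S\tau). \tag{14}$$

### D.2 Proof of Theorem 4.1

Let $\bar\kappa=\kappa/(6C_1^2)$, which is at least $2$ for large $C_0$. By Lemma C.1, $F$ is $\mu$-PL whenever
$$(1+\rho r)A_1/a_1^2\le3\bar\kappa. \tag{15}$$

**A bound for each exact-gradient design.** Let $C_2=(257C_1)^2$, and take $\Delta'\in[C_2\epsilon,\Delta]$. Put
$$\ell'=\log\frac{\Delta'}\epsilon,\qquad r=\frac{\bar\kappa}{\bar\kappa+\rho},\qquad j_0=1+\Big\lfloor\frac{\ell'}{4\log(1/r)}\Big\rfloor.$$
Choose $n\ge\max\{2j_0,1/(1-r)\}$ and $\lambda=\Delta'/(C_1A_1)$. The initial gap is then at most $\Delta'$. Furthermore,
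$$\frac1{3(1-r)}\le\frac{A_1}{a_1^2}\le\frac1{1-r},\qquad\frac{1+\rho r}{1-r}=1+\frac{\bar\kappa}\rho+\bar\kappa\in[\bar\kappa,3\bar\kappa].$$
These bounds imply (15) and $\beta^2\le18\mu\Delta'$.

We also have $A_{j_0}\ge r^{2(j_0-1)}A_1/2\ge e^{-\ell'/2}A_1/2$. If $T<\mathsf tj_0$, Lemmas C.1 and C.2 give
$$\mathbb EF(\hat w)-F^*\ge\frac{\lambda A_{j_0}}{128}\ge\frac{\sqrt{\Delta'\epsilon}}{256C_1}>\epsilon.$$
Provided Assumption 3 holds, it follows that
$$T^*_{\rm PL}\gtrsim\mathsf t\,\mathsf K(\ell',\rho). \tag{16}$$

**Absence and conditioning.** Take $\Delta'=c_2\sqrt{\Delta\epsilon}$ with $c_2=c_1^2/18$. Then $\beta\le c_1\bar\alpha$. For large $C_0$, we also have $\Delta'\ge C_2\epsilon$ and $\ell'\ge\ell/4$.

The absence design in (16) gives $W\mathsf K(\ell,1/\theta)$. If $\theta\ge1/2$, this is already at least $\kappa\ell/2$. Otherwise the alternation design gives $\kappa\ell$.

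**Sampling.** Let $D=\lfloor c_3Q_\epsilon\rfloor$ for a small universal $c_3$. If $D<4$, the third term of (2) is at most $C\kappa\ell$. Otherwise $Q_\epsilon\le2\gamma^2/(\mu\epsilon)$, and we take
$$\Delta'=c_2\min\{\sqrt{\Delta\epsilon},\ \gamma^2/(\mu D)\}.$$
The sampling condition of Appendix D.1 then holds. Moreover,
$$\frac{c_2\gamma^2}{\mu D\epsilon}\ge\frac{c_2}{c_3}\max\Big\{\frac12,\frac{\gamma^2}{M\mu\epsilon}\Big\}.$$
For small $c_3$, this exceeds both $C_2$ and $2+\gamma^2/(M\mu\epsilon)$. Thus $\Delta'\ge C_2\epsilon$ and $\ell'\ge\ell_\gamma/4$. Equation (16) gives the third term of (2).

**Noise.** Take $j_0=\lfloor\bar\kappa/2\rfloor$, $n=2j_0$ and $\lambda=129\epsilon/j_0$. Then (15) holds, the initial gap is at most $258C_1\epsilon\le\Delta$, and $\beta^2\lesssim\mu\epsilon$. For $T<\mathsf tj_0$, the expected gap is at least $\lambda j_0/128>\epsilon$. Equation (14) gives $T^*_{\rm PL}\gtrsim\kappa\sigma^2/(\mu\tau S\epsilon)$. □

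### D.3 Proof of Theorem 4.2

Choose $\lambda$ so that $\beta=17\epsilon$. Take $r=1$ and
$$n=j_0=\Big\lfloor\frac{L\Delta}{C_1^2\beta^2(1+\rho)}\Big\rfloor$$
if this integer is positive. Otherwise take $n=j_0=1$ and $r=1/\rho$.

In both cases, the initial gap is at most $C_1^2\beta^2n(1+\rho r)/L\le\Delta$. Also $a_n=a_1$. For $T<\mathsf tj_0$, Lemmas C.1 and C.2 therefore give $\mathbb E\|\nabla F(\hat w)\|^2\ge\beta^2/256>\epsilon^2$. Hence
$$T^*_{\rm nc}\gtrsim\mathsf t\Big(1+\frac{L\Delta}{\rho\epsilon^2}\Big)$$
for every design that satisfies Assumption 3.

For large $C_0$, we have $\beta\le c_1\bar\alpha$. The absence design gives $W+\theta WL\Delta/\epsilon^2$. This covers $L\Delta/\epsilon^2$ when $\theta\ge1/2$, and the alternation design covers it otherwise.

For sampling, take $D=\lfloor c_3Q'_\epsilon\rfloor$. If $D<4$, the terms involving $Q'_\epsilon$ are at most $CL\Delta/\epsilon^2$. Otherwise $Q'_\epsilon\le2\gamma^2/\epsilon^2$, so $\beta\sqrt D\le c_1\gamma$ for small $c_3$. This design gives $Q'_\epsilon/S+\sqrt{Q'_\epsilon}\,L\Delta/(S\epsilon^2)$.

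Finally, the noise design and (14) give $L\Delta\sigma^2/(\tau S\epsilon^4)$. These are all the terms of (4). □
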